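# Martingale Schrödinger bridges with jumps for time series: which laws can be reached

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Schrödinger bridge problem for time series when the generated process must be a martingale in continuous time. With a Brownian reference this is impossible unless the data are themselves Brownian. We use the reference of De Marco, Pham and Zanni, a non-degenerate Brownian motion in $\mathbb R^d$ plus a compound Poisson process, and assume that the jump sizes have a positive density. We determine exactly which joint laws on a finite grid, and which families of marginals, come from a martingale measure that is absolutely continuous with respect to this reference, or equivalent to it. Each non-Brownian transition must have a density and must exceed the Brownian one in convex order by a margin with Gaussian tails. Strict convex order is not enough.

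Suppose in addition that the jump density has a Gaussian lower bound and that the target has finite variance and entropy. Then the same criterion decides whether the entropy minimization problem with prescribed marginals has a solution. For a prescribed joint law, we obtain a solution and a bound on its entropy under an integrability condition on the margins, which cannot be dropped. These results give a critical value of the reference volatility that does not depend on the jump parameters.

## 1 Introduction

**Schrödinger bridges for time series.** Let $\mu$ be the joint law of a time series at dates $t_1<\dots<t_N$. Hamdouche, Henry-Labordère and Pham [11] generate samples from the path measure that has law $\mu$ at these dates and is closest in relative entropy to Wiener measure. De Marco, Pham and Zanni [7] replace Wiener measure by the law $\mathbb P^0$ of a Brownian motion plus a compound Poisson process; see [19] for the two-marginal problem with jumps. They report better samples and select the parameters of $\mathbb P^0$ by grid search. Yet the exact bridge has law $\mu$ on the grid for either reference. This leaves two questions. What do jumps make possible that a Brownian reference does not? Do the data restrict the parameters?

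**The martingale constraint.** Both questions have sharp answers when the generated price must be a martingale, as in any model used for pricing. The bridges of [7, 11] do not impose this between the dates. With a Brownian reference it cannot be imposed: by Lévy's theorem, the only martingale law that is absolutely continuous with respect to Wiener measure is Wiener measure itself.

With jumps, a drift can be compensated. The difficulty is that an absolutely continuous change of measure cannot slow down the Brownian part. It keeps spreading mass until the last instant, while the target must be met exactly and may be rough or have holes in its support.

**Earlier work on martingale bridges.** Henry-Labordère [12] introduced martingale Schrödinger bridges for stochastic volatility references, and Guyon [10] applied related ideas to joint S&P 500/VIX calibration. In a two-period model, Nutz, Wiesel and Zhao [17] develop the duality theory under the assumption that a calibrated martingale measure of finite entropy exists. They point out that this assumption is hard to characterize, because semistatic outcomes need not form a closed space [1].

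The bridge of Nutz and Wiesel [16] is static, and its continuous-time version in [2] changes the volatility and minimizes a weighted energy. Hou and Liu [13] prove duality for semimartingale transport with jumps, with attainment when the value is finite. Cont and Tankov [5] use entropy to calibrate within the class of Lévy models.

Two kinds of results are closest to ours. Strassen's theorem [18] describes the marginals of martingales when there is no reference measure. Eberlein and Jacod [8] and Bellamy and Jeanblanc [3] describe the range of prices of a single convex option over the equivalent martingale measures of a model with jumps. In [3] the lower bound is the Black–Scholes price. We ask when the prices of all options can be matched at once.

**Contributions and organization of the paper.** The jump sizes are assumed throughout to have a positive density.

- We characterize the joint laws (Theorem 3.1) and the marginals (Theorem 3.2) of absolutely continuous and of equivalent martingale measures, in every dimension. In dimension one, the excess of call prices over Brownian prices must either vanish identically or be bounded below by a Gaussian function of the strike.
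- We construct an absolutely continuous martingale generator from Strassen kernels and Brownian bridges. It makes at most nine jumps per period on average, for every attainable target and in every dimension.
- We bound its entropy when the jump density has a Gaussian lower bound and the target has finite variance and entropy. Under these assumptions, the bridge with prescribed marginals exists whenever the constraints can be met at all. The bridge with prescribed joint law exists under an integrability condition, and in particular for all volatilities below a critical value. Above that value the constraints cannot be met.

Section 2 formulates the problem. Section 3 states the main theorems and reduces them to one period. Sections 4, 5 and 6 prove the one-period result. Section 7 treats the choice of volatility and gives two counterexamples.

## 2 Setting and problem formulation

Fix dates $0=t_0<t_1<\dots<t_N=T$ and put $\Delta t_i=t_{i+1}-t_i$. Let $X$ be the canonical process on $D([0,T];\mathbb R^d)$. Under $\mathbb P^0$,
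$$X_t=\sigma W_t+\int_{(0,t]\times\mathbb R^d}z\,N(\mathrm du,\mathrm dz),$$
where $W$ is a Brownian motion and $N(\mathrm du,\mathrm dz)$ is an independent Poisson random measure with intensity $\lambda^0\nu^0(\mathrm dz)\,\mathrm du$.

Write $\mathbf X_{t_i}=(X_{t_1},\dots,X_{t_i})$, and let $\mu^0_{\mathcal T}$ be the law of $\mathbf X_{t_N}$ under $\mathbb P^0$. The target is a law $\mu$ on $(\mathbb R^d)^N$ with marginals $\mu_1,\dots,\mu_N$, and $\mu_0=\delta_0$. We denote by $\kappa_i(\mathbf x_i)$ the conditional law under $\mu$ of the increment $X_{t_{i+1}}-X_{t_i}$ given $\mathbf X_{t_i}=\mathbf x_i$.

**Assumption 1.** The matrix $\sigma$ is invertible, $\lambda^0>0$, $\nu^0$ has a strictly positive density $g$, and $\mu$ has finite first moments.

This assumption is in force unless stated otherwise. The next one is used only for entropy bounds.

**Assumption 2.** There is $c>0$ such that $g(z)\ge c\,e^{-|z|^2/c}$, and $\mu$ has finite second moments.

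The Gaussian jumps used in [7] satisfy both conditions on $g$.

Let $\mathcal M(\mu)$ be the set of laws $\mathbb P\ll\mathbb P^0$ under which $X$ is a martingale on $[0,T]$ and $\mathbf X_{t_N}\sim\mu$. Define $\mathcal M(\mu_1,\dots,\mu_N)$ in the same way, requiring only $X_{t_i}\sim\mu_i$ for each $i$.

**Martingale bridge problem.** Find the minimizers, when the value is finite, of
$$V(\mu)=\inf_{\mathbb P\in\mathcal M(\mu)}H(\mathbb P|\mathbb P^0),\qquad V(\mu_1,\dots,\mu_N)=\inf_{\mathbb P\in\mathcal M(\mu_1,\dots,\mu_N)}H(\mathbb P|\mathbb P^0).$$

Here $H$ is relative entropy. The first problem is time series generation, and the second is calibration to vanilla options.

We write $\eta(f)=\int f\,\mathrm d\eta$, $M_2(\eta)=\int|x|^2\,\mathrm d\eta$ and $\gamma_t=\mathcal N(0,t\sigma\sigma^\top)$. We identify a law with its Lebesgue density and put $\operatorname{Ent}(\eta)=\int\eta\ln\eta$, which is greater than $-\infty$ if $M_2(\eta)<\infty$. Let $\mathcal C$ be the set of convex Lipschitz functions on $\mathbb R^d$, and let $\mathcal C_0=\{f\in\mathcal C: f\ge0,\ f(0)=0\}$. The convex order is denoted by $\le_{cx}$.

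**Definition 2.1 (Gaussian margin).** Let $\xi,\eta$ be laws on $\mathbb R^d$ with finite first moments. For $s,\varepsilon>0$, write $\xi\prec_{s,\varepsilon}\eta$ if
$$\eta(f)-\xi(f)\ \ge\ \varepsilon\big(\gamma_s(f)-f(0)\big)\qquad\text{for all }f\in\mathcal C. \tag{2.1}$$
Write $\xi\prec_s\eta$ if this holds for some $\varepsilon>0$. For $\Delta>0$, the pair $(\xi,\eta)$ is

- *$\Delta$-admissible* if either $\eta=\xi*\gamma_\Delta$, or $\eta$ has a density and $\xi*\gamma_\Delta\prec_s\eta$ for some $s>0$;
- *strongly $\Delta$-admissible* if $\eta$ has an a.e. positive density and $\xi*\gamma_\Delta\prec_s\eta$ for every $s\in(0,\Delta)$.

Condition (2.1) implies $\xi\le_{cx}\eta$, and it becomes weaker as $s$ or $\varepsilon$ decreases. Subtracting a supporting affine function at the origin shows that (2.1) holds exactly when the means agree and $\eta(f)-\xi(f)\ge\varepsilon\gamma_s(f)$ on $\mathcal C_0$.

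We use three classical results.

- **Strassen [18].** If $\xi\le_{cx}\eta$, there is a kernel $S$ with $\xi S=\eta$ and $\int y\,S(x,\mathrm dy)=x$.
- **Csiszár [6].** Suppose that a convex set of laws is closed in total variation and contains a law of finite relative entropy. Then the entropy has a unique minimizer on it, and every element of finite entropy is absolutely continuous with respect to the minimizer.
- **Jankov–von Neumann [4, Proposition 7.49].** A Borel subset of a product of two Polish spaces has a universally measurable selector over its projection.

Our sets $\mathcal M$ are convex. They are closed in total variation because the law of $X_t$ is dominated in convex order by the fixed terminal law, which gives uniform integrability.

## 3 Existence of the martingale Schrödinger bridge with jumps

**Theorem 3.1 (joint law).** *Let Assumption 1 hold.*

*(a) $\mathcal M(\mu)\ne\emptyset$ if and only if $(\delta_0,\kappa_i(\mathbf x_i))$ is $\Delta t_i$-admissible for all $i<N$ and $\mu$-a.e. $\mathbf x_i$.*

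*(b) $\mathcal M(\mu)$ contains a law equivalent to $\mathbb P^0$ if and only if these pairs are a.e. strongly $\Delta t_i$-admissible.*

*(c) Let Assumption 2 hold and $H(\mu|\mu^0_{\mathcal T})<\infty$. Suppose that $s_i,\varepsilon_i$ are Borel functions of $\mathbf x_i$ with values in $(0,1]$, that $\gamma_{\Delta t_i}\prec_{s_i,\varepsilon_i}\kappa_i$ a.e. on $\{\kappa_i\ne\gamma_{\Delta t_i}\}$, and that*
$$R:=\sum_{i=0}^{N-1}\mathbb E_\mu\Big[\ln\frac1{\varepsilon_i}+\frac{1+|X_{t_{i+1}}-X_{t_i}|^2}{s_i}\Big]<\infty .$$
*Then $V(\mu)$ has a unique minimizer $\mathbb P^*$, and*
$$H(\mu|\mu^0_{\mathcal T})\le V(\mu)\le H(\mu|\mu^0_{\mathcal T})+CR, \tag{3.1}$$
*where $C$ depends only on $\mathbb P^0$ and the grid. Moreover, $\mathbb P^*\sim\mathbb P^0$ if and only if the condition in (b) holds.*

The left side of (3.1) is the value of the unconstrained problem in [7]. So the extra cost of the martingale constraint is controlled by margins and second moments alone, however rough the density of $\mu$ is.

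**Theorem 3.2 (marginals).** *Let Assumption 1 hold.*

*(a) $\mathcal M(\mu_1,\dots,\mu_N)\neq\emptyset$ if and only if $(\mu_i,\mu_{i+1})$ is $\Delta t_i$-admissible for all $i<N$.*

*(b) This set contains a law equivalent to $\mathbb P^0$ if and only if these pairs are strongly $\Delta t_i$-admissible.*

*(c) Under Assumption 2, $V(\mu_1,\dots,\mu_N)<\infty$ if and only if the condition in (a) holds and $\operatorname{Ent}(\mu_i)<\infty$ for $i=1,\dots,N$. There is then a unique minimizer, and it is equivalent to $\mathbb P^0$ if and only if the condition in (b) holds.*

Both theorems follow from a result on one period $[0,\Delta]$. Let $\mathbb P^0_\xi$ be the reference started from $X_0\sim\xi$. Let $\mathcal M_\Delta(\xi,\eta)$ be the set of martingale laws $\mathbb P\ll\mathbb P^0_\xi$ with $X_0\sim\xi$ and $X_\Delta\sim\eta$.

**Proposition 3.3.** *Let $\xi,\eta$ have finite first moments.*

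*(a) $\mathcal M_\Delta(\xi,\eta)\neq\emptyset$ if and only if $(\xi,\eta)$ is $\Delta$-admissible.*

*(b) This set contains a law equivalent to $\mathbb P^0_\xi$ if and only if $(\xi,\eta)$ is strongly $\Delta$-admissible.*

*(c) Suppose that $g$ satisfies Assumption 2, that $(\xi,\eta)$ is $\Delta$-admissible, and that $M_2(\eta)$ and $\operatorname{Ent}(\eta)$ are finite. Then the set contains a law $\mathbb P$ of finite entropy, which is equivalent to $\mathbb P^0_\xi$ in the strongly admissible case. If $\xi*\gamma_\Delta\prec_{s,\varepsilon}\eta$ with $s,\varepsilon\le1$, this law satisfies*
$$H(\mathbb P|\mathbb P^0_\xi)\le\operatorname{Ent}(\eta)+C\Big(\ln\frac1\varepsilon+\frac{1+M_2(\eta)}s\Big), \tag{3.2}$$
*where $C$ depends only on $\Delta$ and the parameters of $\mathbb P^0$.*

*Proof of Theorems 3.1 and 3.2, given Proposition 3.3.*

*Step 1: necessity.* Under $\mathbb P^0$, the process $(X_{t_i+u}-X_{t_i})_{u\le\Delta t_i}$ is independent of $\mathbf X_{t_i}$ and has law $\mathbb P^0_{\delta_0}$. Let $\mathbb P\in\mathcal M(\mu)$. For a.e. $\mathbf x_i$, the conditional law of this process given $\mathbf X_{t_i}=\mathbf x_i$ is therefore absolutely continuous with respect to $\mathbb P^0_{\delta_0}$, and equivalent to it if $\mathbb P\sim\mathbb P^0$. It is a martingale law, since that property amounts to countably many conditions. So it belongs to $\mathcal M_{\Delta t_i}(\delta_0,\kappa_i(\mathbf x_i))$.

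Likewise, for $\mathbb P\in\mathcal M(\mu_1,\dots,\mu_N)$, the law of the path on $[t_i,t_{i+1}]$ belongs to $\mathcal M_{\Delta t_i}(\mu_i,\mu_{i+1})$, with equivalence if $\mathbb P\sim\mathbb P^0$. Proposition 3.3 gives necessity in (a) and (b).

*Step 2: concatenation.* For Theorem 3.1, choose $\mathbb P_{i,\mathbf x_i}\in\mathcal M_{\Delta t_i}(\delta_0,\kappa_i(\mathbf x_i))$, requiring equivalence and the entropy bound when they are available. These requirements define a Borel set of pairs $(\mathbf x_i,\mathbb P)$, so the choice can be made Borel outside a null set. Use these laws for the successive increments.

For Theorem 3.2, disintegrate elements of $\mathcal M_{\Delta t_i}(\mu_i,\mu_{i+1})$ with respect to their starting points and concatenate them.

In both cases we obtain a martingale with the required laws, whose density is the product of the one-period densities. In the strongly admissible case, the conditioning variables at dates $t_i>0$ have laws equivalent to Lebesgue measure. The product is then positive $\mathbb P^0$-a.s.

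*Step 3: entropy.* The entropy of a concatenation is the sum of the expected one-period entropies. A Brownian period costs $\lambda^0\Delta t_i$. The reference increment has a bounded density $f_i^0$, so $\operatorname{Ent}(\kappa_i)\le H(\kappa_i|f_i^0)+C$. Since $\sum_i\mathbb E_\mu H(\kappa_i|f^0_i)=H(\mu|\mu^0_{\mathcal T})$, (3.2) gives the upper bound in (3.1). The lower bound is the data processing inequality.

In Theorem 3.2(c), sufficiency follows from Proposition 3.3(c). The condition $\operatorname{Ent}(\mu_i)<\infty$ is necessary because $X_{t_i}$ has a bounded density under $\mathbb P^0$. Csiszár's theorem gives all the statements on minimizers. ∎

**Remark 3.1.** Parts (a) and (b) depend only on the null sets of $\mathbb P^0$. They hold for every reference equivalent to $\mathbb P^0$, including those with path-dependent drift or jump intensity.

**Pure jump case.** If $\sigma=0$, every centered transition with a density is produced by a single jump at a uniform time. All of the difficulty comes from the Brownian part.

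In Sections 4–6 we prove Proposition 3.3. After a linear change of space and time, we may assume $\sigma=I_d$ and $\Delta=1$. We write $\lambda=\lambda^0$, and $\varphi_t$ for the density of $\gamma_t$. The letters $Z,Z',Z_0,Z_1,Z_2$ denote independent standard Gaussian vectors. Constants $C$ depend only on $d$, $\lambda$ and $g$.

## 4 Necessity of the Gaussian margin

The first step below is the convexity argument of [3, 9]. The second shows that any jump before the final date leaves a margin with Gaussian tails.

**Lemma 4.1.** *Let $\mathbb P\in\mathcal M_1(\xi,\eta)$ and $0<s<s'<1$. If $X$ jumps in $[0,1-s']$ with positive probability, then $\xi*\gamma_1\prec_s\eta$.*

*Proof.* By mollification it suffices to prove (2.1), with a fixed $\varepsilon$, for smooth $f\in\mathcal C$ with bounded Hessian.

*Step 1: an identity.* Put $u(t,\cdot)=f*\gamma_{1-t}$, which is convex, and
$$\Gamma_t=u(t,X_t)-u(t,X_{t-})-\nabla u(t,X_{t-})\cdot\Delta X_t\ \ge0 .$$
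Since $\mathbb P\ll\mathbb P^0_\xi$, the continuous part of the quadratic variation of $X$ is $tI_d$. Itô's formula gives
$$u(t,X_t)=u(0,X_0)+\int_0^t\nabla u(v,X_{v-})\cdot\mathrm dX_v+\sum_{v\le t}\Gamma_v .$$
Localize the stochastic integral and take expectations. The left side is uniformly integrable, because $u$ has linear growth and $X$ is a martingale. Monotone convergence applies to the sum. Hence
$$\eta(f)-(\xi*\gamma_1)(f)=\mathbb E\sum_{t\le1}\Gamma_t. \tag{4.1}$$

*Step 2: the first jump.* Let $\tau$ be the first jump time. Choose $L$ so that
$$E=\{\tau\le1-s',\ |X_{\tau-}|\le L,\ |X_\tau|\le L\}$$
has positive probability. On $E$ the law of $\Delta X_\tau$ is absolutely continuous, so the matrix $\Sigma=\mathbb E[\Delta X_\tau\Delta X_\tau^\top;E]$ is positive definite.

Since $s<s'$, there is $c>0$ such that $\varphi_v(w-y)\ge c\,\varphi_s(y)$ for all $v\in[s',1]$, $|w|\le L$ and $y\in\mathbb R^d$. With $A=\gamma_s(\nabla^2f)$, it follows that $\nabla^2u(t,w)\ge cA$ for $t\le1-s'$ and $|w|\le L$. By Taylor's formula, the right side of (4.1) is at least
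$$\tfrac c2\operatorname{tr}(\Sigma A)\ge c'\operatorname{tr}A,$$
where $c'>0$ does not depend on $f$. Finally, Gaussian integration by parts and convexity give
$$s\operatorname{tr}A=\int y\cdot\nabla f(y)\,\gamma_s(\mathrm dy)\ge\gamma_s(f)-f(0).\qquad∎$$

Under $\mathbb P^0_\xi$, the variable $X_1$ has a positive density and there is no jump at time $1$. Thus $\eta$ has a density whenever $\mathcal M_1(\xi,\eta)$ contains some $\mathbb P$. If $X$ never jumps under $\mathbb P$, it is a Brownian motion and $\eta=\xi*\gamma_1$. Otherwise Lemma 4.1 applies for some $s'$. If $\mathbb P\sim\mathbb P^0_\xi$, the density of $\eta$ is positive and the lemma applies for every $s'<1$. This proves necessity in Proposition 3.3(a) and (b).

## 5 Construction of the martingale generator

If $\eta=\xi*\gamma_1$, Brownian motion belongs to $\mathcal M_1(\xi,\eta)$ and has entropy $\lambda$. In the remaining case we proceed by rounds. Each round either ends with an exact sample of $\eta$, or stops early while keeping part of the margin. We therefore allow random starting times.

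For a finite measure $m$ on $[0,1)\times\mathbb R^d$ with finite first moment, put
$$\bar m=\int\mathcal N\big(x,(1-t)I_d\big)\,m(\mathrm dt,\mathrm dx).$$
This is the terminal law of Brownian motion started from $m$. Let $\mathbb P^0_{t,x}$ be the reference started at $(t,x)$.

**Proposition 5.1.** *Let $m$ be a probability measure, let $\eta$ have a density, and suppose that $\bar m\prec_{s,\varepsilon}\eta$ with $s,\varepsilon\le1$. There is a kernel $(\mathbb P_{t,x})$ with the following properties.*

*(i) For $m$-a.e. $(t,x)$, $\mathbb P_{t,x}$ is the law of a martingale on $[t,1]$ started at $x$. Under $\int\mathbb P_{t,x}\,\mathrm dm$, we have $X_1\sim\eta$, and the mean number of jumps is at most $9$.*

*(ii) $\mathbb P_{t,x}\ll\mathbb P^0_{t,x}$ for $m$-a.e. $(t,x)$.*

*(iii) If $g$ satisfies Assumption 2 and $M_2(\eta)$ and $\operatorname{Ent}(\eta)$ are finite, then*
$$\int H(\mathbb P_{t,x}|\mathbb P^0_{t,x})\,\mathrm dm\le\operatorname{Ent}(\eta)+C\Big(\int\ln\frac1{1-t}\,\mathrm dm+\ln\frac1\varepsilon+\frac{1+M_2(\eta)}s\Big).$$

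We prove (i) in this section, and (ii) and (iii) in Section 6.1.

### 5.1 Small noise fits within the margin

**Lemma 5.2.** *Let $f\in\mathcal C_0$ and $s,\varepsilon\in(0,1]$. For every $w\in\mathbb R^d$,*
$$f(w)\le2^{d/2}e^{|w|^2/s}\gamma_s(f). \tag{5.1}$$
*Let $\Xi$ be a random vector with $\mathbb Ee^{|\Xi|^2/K}\le2$, where $K\ge1$. If*
$$0<r\le r_\varepsilon(z):=2^{-d-7}K^{-1}s\,\varepsilon^2e^{-4|z|^2/s},$$
*then $\mathbb Ef(z+\sqrt r\,\Xi)\le f(z)+\frac\varepsilon4\gamma_s(f)$.*

*Proof.* By Jensen's inequality, $f(w)\le\int f(v)\varphi_{s/2}(v-w)\,\mathrm dv$. The ratio $\varphi_{s/2}(v-w)/\varphi_s(v)$ is largest at $v=2w$, where it equals $2^{d/2}e^{|w|^2/s}$. This proves (5.1).

Put $\vartheta=\sqrt{2Kr/s}$ and $\Xi'=\sqrt{s/(2K)}\,\Xi$. Then $\vartheta\,\Xi'=\sqrt r\,\Xi$ and $\vartheta\le2^{-d/2-3}\varepsilon e^{-2|z|^2/s}\le1$. By convexity, $f\ge0$ and (5.1),
$$f(z+\vartheta\Xi')\le f(z)+\vartheta f(z+\Xi')\le f(z)+\vartheta\,2^{d/2}e^{2|z|^2/s}e^{|\Xi|^2/K}\gamma_s(f).$$
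Taking expectations concludes the proof. ∎

### 5.2 Pinning a martingale to a point

We compensate the drift of a Brownian bridge by a possible jump, in the same way as the drift is compensated in Merton's jump-to-ruin model [15].

Fix $t<1$ and $x,y\in\mathbb R^d$. Put $r=1-t$, $a=(x-y)/\sqrt r$ and $\ell=4\sqrt d$. Let $B$ be the Brownian bridge from $(t,x)$ to $(1,y)$, and set
$$h_u=\frac{|B_u-y|}{\ell\sqrt r\,(1-u)},\qquad e_u=\frac{B_u-y}{|B_u-y|}.$$
Let $\zeta$ be the first time at which $\int_t^uh_v\,\mathrm dv$ exceeds an independent standard exponential variable. The *pinning move* follows $B$ until $\zeta$. It has two outcomes.

- In a *hit*, $\zeta$ does not occur before time $1$, and $X_1=y$.
- In a *miss*, $\zeta<1$. The process jumps by $\sqrt r\,(\ell e_\zeta+Z)$ at time $\zeta$ and is stopped.

With $v=(u-t)/r$, we can write $B_u-y=\sqrt r\,\big((1-v)a+\beta_v\big)$, where $\beta$ is a standard Brownian bridge from $0$ to $0$. Let $\beta^*=\sup_v|\beta_v|$.

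**Lemma 5.3.**

*(i) The pinning move is a martingale.*

*(ii) On a miss, $X_\zeta+\sqrt{1-\zeta}\,Z'=y+\sqrt r\,\Xi$, where $|\Xi|\le|a|+\beta^*+\ell+|Z|+|Z'|$. The joint law of the outcome, $\Xi$ and $(1-\zeta)/r$ depends only on $a$. Moreover,*
$$\mathbb E\Big[\ln\frac r{1-\zeta};\ \text{miss}\Big]\le C(1+|a|).$$

*(iii) If $a$ is an independent standard Gaussian vector, the probability $q$ of a hit belongs to $[\frac12,1)$. Given a miss, $\Xi$ is then symmetric and sub-Gaussian.*

*Proof.* The drift of $B$ is $(y-B_u)/(1-u)$. The jump is integrable, and its compensator has rate $h_u\ell\sqrt r\,e_u=(B_u-y)/(1-u)$. So the move is a stopped Brownian motion plus a compensated jump, which proves (i).

For (ii), observe that
$$h_u\,\mathrm du=\frac{|(1-v)a+\beta_v|}{\ell(1-v)}\,\mathrm dv,$$
and that $\Xi=(1-v)a+\beta_v+\ell e_\zeta+Z+\sqrt{1-v}\,Z'$ at $v=(\zeta-t)/r$. This gives the first two claims. The density of $(\zeta-t)/r$ on $[0,1)$ is at most the expected rate, which is at most $\ell^{-1}\big(|a|+\sqrt{d/(1-v)}\big)$. Integrating against $\ln\frac1{1-v}$ gives the last claim.

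In (iii), $(1-v)a+\beta_v$ has law $\gamma_{1-v}$. Hence $\mathbb E\int_t^1h_u\,\mathrm du\le2\sqrt d/\ell=\frac12$, and $q=\mathbb E\exp(-\int_t^1 h_u\,\mathrm du)\in[\frac12,1)$. Changing the signs of $a,\beta,Z,Z'$ preserves $\zeta$ and changes the sign of $\Xi$. The bound in (ii) shows that $\Xi$ is sub-Gaussian. ∎

From now on, fix $K=K(d)\ge1$ such that $\mathbb Ee^{|\Xi|^2/K}\le2$ holds both for $\Xi=\sqrt8\,Z$ and for the conditional law in Lemma 5.3(iii).

### 5.3 The generator

Set $m_1=m$, $\varepsilon_j=4^{1-j}\varepsilon$ and $r_j=r_{\varepsilon_j}$. Suppose that, given that round $j$ is reached, it starts from $(\theta_j,X_{\theta_j})\sim m_j$, where
$$\bar m_j\prec_{s,\varepsilon_j}\eta. \tag{5.2}$$
Choose a Strassen kernel $S_j$ from $\bar m_j$ to $\eta$. Every random draw below uses fresh independent randomness. Between the listed operations, $X$ moves as a Brownian motion $W$.

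**Algorithm 1 (round $j$).**

1. *Wait* until $\tau=\inf\{u\ge\theta_j:1-u\le r_j(X_u)\}$. Put $x=X_\tau$ and $\rho=1-\tau$.
2. *Propose.* Draw $\tau_1$ uniformly in $(1-\rho,\,1-\rho/2)$. At time $\tau_1$, draw $G=x+\sqrt\rho\,Z_0$ and $Y\sim S_j(G,\cdot)$. Jump by $\frac12(Y-x)+\sqrt\rho\,Z_1$.
3. *Split.* Put $\rho'=\min(\rho/2,\,r_j(Y))$. Draw $\tau_2$ uniformly in $(1-\rho',\,1-\rho'/2)$ and put $r=1-\tau_2$. At time $\tau_2$, toss a fair coin.
   - On tails, jump to $2X_{\tau_2-}-Y+\sqrt r\,Z_2$ and end the round. We call this outcome a *return*.
   - On heads, jump to $Y+\sqrt r\,Z_2$.
4. *Pin.* After heads, run the pinning move towards $Y$. A hit completes the path, and a miss ends the round.

After a return or a miss, round $j+1$ starts from the current time and position. We let $m_{j+1}$ be their conditional law.

The halfway jump is the main device. The path may approach a distant point $Y$ only at a very late time, which depends on $Y$. Waiting for that time and then jumping to $Y$ would destroy the martingale property. At the midpoint the path can wait as long as needed, and the coin toss sends all of the accumulated noise back to the neighborhood of $x$.

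*Proof of Proposition 5.1(i).*

*Step 1: laws within a round.* We work conditionally on reaching round $j$. A Brownian path is bounded on $[\theta_j,1]$, so $\tau<1$. By continuity,
$$\min\big(1-\theta_j,\ r_j(x)\big)\le\rho\le r_j(x). \tag{5.3}$$
The strong Markov property gives $G\sim\bar m_j$. Thus $Y\sim\eta$, $\mathbb E[Y\,|\,\tau,x]=x$, and the law of $x$ is dominated by $\bar m_j$ in convex order.

The pinning move starts with $a=Z_2$. By Lemma 5.3, return, miss and hit have probabilities $\frac12$, $\frac{1-q}2$ and $\frac q2$, independently of everything drawn before the coin toss.

*Step 2: the margin is preserved.* Let $f\in\mathcal C_0$. After a return, a Brownian continuation up to time $1$ would end at
$$x+2(W_{\tau_2}-W_\tau)+2\sqrt\rho\,Z_1+\sqrt r\,(Z_2+Z').$$
Given $(\tau,x,Y,\tau_2)$, this point is Gaussian with mean $x$ and covariance a multiple of $I_d$ not exceeding $8\rho I_d$. Recall that $\rho\le r_j(x)$. After a miss, the continuation would end at $Y+\sqrt r\,\Xi$, where $r\le r_j(Y)$ and $\Xi$ is as in Lemma 5.3(iii).

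Given that there is no hit, a return has probability $\alpha=1/(2-q)\ge\frac12$. Applying Lemma 5.2 in both cases,
$$\bar m_{j+1}(f)\le\alpha\,\bar m_j(f)+(1-\alpha)\,\eta(f)+\frac{\varepsilon_j}4\gamma_s(f).$$
Together with (5.2), this gives
$$\eta(f)-\bar m_{j+1}(f)\ge\Big(\alpha-\frac14\Big)\varepsilon_j\gamma_s(f)\ge\varepsilon_{j+1}\gamma_s(f).$$
The noise is centered in both cases, so $\bar m_{j+1}$ and $\eta$ have the same mean. Hence (5.2) holds for $j+1$, and all rounds are well defined.

*Step 3: terminal law and number of jumps.* The index $J$ of the first hit is geometric with parameter $q/2\ge\frac14$. The outcome of a round is independent of its proposal. So $X_1\sim\eta$ given $J=j$, for every $j$, and therefore $X_1\sim\eta$.

Each round has two jumps, and a third one on a miss. The mean number of jumps is $4/q+(1-q)/q\le9$.

*Step 4: martingale property.* Use the filtration that contains the starting point and reveals each variable when it is drawn. Keep $X$ constant before its starting time. The jumps at $\tau_1$ and $\tau_2$ are integrable and centered given the strict past, and the pinning move is a martingale. So the process $X^{(j)}$, defined as $X$ stopped at the end of round $j\wedge J$, is a martingale.

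The law of $X^{(j)}_1$ is a mixture of $\eta$ and the space marginal of $m_{j+1}$. It is therefore dominated by $\eta$ in convex order, and the variables $X^{(j)}_u$ are uniformly integrable. Since $X^{(j)}=X$ on $\{J\le j\}$, the process $X$ is a martingale. We let $\mathbb P_{t,x}$ be its conditional law given the starting point. ∎

## 6 Entropy and equivalence

### 6.1 The likelihood of the generator

A bridge to a fixed point is singular with respect to Wiener measure. Absolute continuity is recovered by averaging over the last proposal.

*Proof of Proposition 5.1(ii) and (iii).*

*Step 1: the proposal has a density.* The law $\bar m_j$ has a positive density and $\bar m_jS_j=\eta$. For each Lebesgue null set $E$, it follows that $S_j(w,E)=0$ for a.e. $w$. The conditional law $\int\varphi_\rho(w-x)S_j(w,\cdot)\,\mathrm dw$ of $Y$ thus has a density $p_j(\tau,x;\cdot)$, which we take to be jointly measurable.

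*Step 2: likelihood of a pinning move.* Describe a path by its continuous part and its ordered jump times and sizes $(u_l,z_l)$. Under the reference started at time $t$, these have law
$$e^{-\lambda(1-t)}\ \text{Wiener}\ \otimes\ \prod_l\lambda g(z_l)\,\mathrm du_l\,\mathrm dz_l .$$
We set the factor $e^{-\lambda(1-t)}$ aside and use the notation of Section 5.2. On $[t,u]$ with $u<1$, the bridge has density $\varphi_{1-u}(y-X_u)/\varphi_r(y-x)$ with respect to Wiener measure. For fixed $y$, a miss therefore contributes the factor
$$D^{\rm miss}=\frac{\varphi_{1-\zeta}(y-X_{\zeta-})}{\varphi_r(y-x)}\ h_\zeta\,e^{-\int_t^\zeta h}\ \frac{\varphi_r(\Delta X_\zeta-\ell\sqrt r\,e_\zeta)}{\lambda g(\Delta X_\zeta)} .$$
Wiener measure is the mixture of the bridges with weights $\varphi_r(y-x)\,\mathrm dy$. So if $y$ is drawn with a density $p$, a hit contributes $p(X_1)D^{\rm hit}$, where
$$D^{\rm hit}=\frac{e^{-\int_t^1h}}{\varphi_r(y-x)}\quad\text{evaluated at }y=X_1 .$$
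Note that $h_\zeta\le(|a|+\beta^*)/(1-\zeta)$. If $g$ satisfies Assumption 2, we obtain
$$\ln D^{\rm hit}\le C+\frac{|a|^2}2,\qquad \ln D^{\rm miss}\le C\Big(1+|a|^2+\beta^*+|Z|^2+\ln\frac1{1-\zeta}\Big). \tag{6.1}$$

*Step 3: likelihood of the whole path.* Let $O$ be the finite sequence of outcomes. Realize the proposal of round $j$ as a Borel function of $(\tau,x)$ and an independent uniform variable $U_j$. Let $U$ be the sequence $U_1,\dots,U_{J-1}$, followed by fresh uniform variables.

Given the starting point, $(O,U,X)$ has a density $L$ with respect to the product of counting measure, the law of an i.i.d. uniform sequence, and the reference. It vanishes on paths that are incompatible with $(O,U)$. On the other paths,
$$L=e^{\lambda(1-\theta_1)}\,p_J(\tau,x;X_1)\prod_{j\le J}F_j ,$$
where $(\tau,x)$ in $p_J$ belongs to round $J$ and, with the variables of round $j$,
$$F_j=\frac{2\,\varphi_\rho(\sqrt\rho\,Z_1)}{\rho\,\lambda g(\Delta X_{\tau_1})}\cdot\frac{\varphi_r(\sqrt r\,Z_2)}{\rho'\,\lambda g(\Delta X_{\tau_2})}\cdot D .$$
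Here $D$ equals $1$, $D^{\rm miss}$ or $D^{\rm hit}$ according to the outcome. The first two factors account for the times and sizes of the two jumps and for the coin. The variables $Z_1,Z_2$ are functions of the path, the outcome and $Y$. In round $J$ all factors are evaluated at $Y=X_1$, by Step 2 and Fubini's theorem.

Summing over $O$ and integrating over $U$ proves (ii). The sequence $O$ is independent of the starting point and has Shannon entropy at most $\mathbb E[J]\ln3\le4\ln3$. Replace counting measure by the law of $O$ and apply the data processing inequality. This gives
$$\int H(\mathbb P_{t,x}|\mathbb P^0_{t,x})\,\mathrm dm\le\mathbb E\ln L+4\ln3. \tag{6.2}$$

*Step 4: the cost of a round.* Write $\mathbb E_j$ for expectation given $J\ge j$, and put
$$A_j=\ln\frac1{\varepsilon_j}+\frac{1+M_2(\eta)}s,\qquad b_j=\mathbb E_j\ln\frac1{1-\theta_j}.$$
We may assume $b_1<\infty$. We have $1\le A_j\le2jA_1$ and $\mathbb E_j|x|^2\le\mathbb E_j|Y|^2=M_2(\eta)$. The function $\ln(1/r_j)$ is quadratic in space. So (5.3) and $\rho'/2\le r\le\rho'\le\rho$ give
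$$\mathbb E_j\ln\frac1\rho\le\mathbb E_j\ln\frac1{\rho'}\le\mathbb E_j\ln\frac1r\le b_j+CA_j. \tag{6.3}$$
The outcome is independent of $r$, and the probability of no hit is at least $\frac12$. Lemma 5.3(ii) therefore yields $b_{j+1}\le b_j+CA_j$. Hence $b_j\le b_1+Cj^2A_1$.

The jumps at $\tau_1$ and $\tau_2$ have second moments at most $C(1+M_2(\eta))$. Using Assumption 2, (6.1), (6.3) and Lemma 5.3(ii), we conclude that
$$\mathbb E_j(\ln F_j)^+\le C(b_1+j^2A_1). \tag{6.4}$$

*Step 5: the last proposal.* Let $I$ denote mutual information given $J\ge j$. Since $(\tau,x)\to G\to Y$ is a Markov chain,
$$\mathbb E_j\ln p_j(\tau,x;Y)-\operatorname{Ent}(\eta)=I\big((\tau,x);Y\big)\le I\big((\tau,x);G\big)\le\mathbb E_jH\big(\mathcal N(x,\rho I_d)\,\big|\,\gamma_1\big).$$
The last term is at most $\frac d2\mathbb E_j\ln\frac1\rho+\frac12M_2(\eta)\le C(b_1+j^2A_1)$. By independence of the outcome, the same bound holds given $J=j$.

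Finally, $\mathbb P(J\ge j)\le(3/4)^{j-1}$. Summing this bound and (6.4) over the rounds gives $\mathbb E\ln L\le\operatorname{Ent}(\eta)+C(b_1+A_1)$. With (6.2), this proves (iii). ∎

Taking $m=\delta_0\otimes\xi$ proves sufficiency in Proposition 3.3(a). It also provides a law satisfying (3.2).

### 6.2 Equivalent martingale measures

*End of the proof of Proposition 3.3.* Let $(\xi,\eta)$ be strongly admissible, and write $\mathbb B_n$ for the open ball of radius $n$. Let $\Omega_n$ be the set of paths that stay in $\mathbb B_n$ and do not jump in $[0,\frac1n]\cup[1-\frac1n,1]$. Then $\mathbb P^0_\xi(\Omega_n)\to1$. For each large $n$, we construct $\mathbb P_n\in\mathcal M_1(\xi,\eta)$ whose density is a.e. positive on $\Omega_n$.

*Step 1: a stopped martingale.* Start a Brownian motion from $\xi$. During $[\frac1n,1-\frac1n]$, add jumps at rate $1$ with sizes uniform on $\mathbb B_{2n}$, and stop at the first time in this interval at which $|X|\ge n$. If the process has not been stopped, draw $Y\sim\eta(\cdot\,|\,\mathbb B_n)$ at time $1-\frac1n$ and run the pinning move towards $Y$. The result is a stopped martingale.

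Let $\pi$ be the law of $X_1$ restricted to hits. Let $m'$ be the law of the stopping time and position, restricted to the other paths. Then $\pi\le\eta/\eta(\mathbb B_n)$.

With $s=1-\frac1{2n}$, we claim that there is $C_n<\infty$ such that
$$\pi(f)+\bar m'(f)\le(\xi*\gamma_1)(f)+C_n\gamma_s(f)\qquad\text{for all }f\in\mathcal C_0. \tag{6.5}$$
There are three contributions to the left side.

- Paths stopped at time $\frac1n$ contribute at most $(\xi*\gamma_1)(f)$.
- Paths stopped later, but before the pinning move, are at some $x\in\mathbb B_{3n}$. Each contributes at most the integral of $f$ against $\mathcal N(x,(1-\frac1n)I_d)$. The density of this law is at most $C_n\varphi_s$.
- For hits and misses, a Brownian continuation ends within distance $3n+n^{-1/2}(\beta^*+\ell+|Z|+|Z'|)$ of the origin, by Lemma 5.3(ii). For large $n$, the right side of (5.1) at this distance has expectation at most $C_n\gamma_s(f)$.

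This proves (6.5).

*Step 2: completion.* Choose $\varepsilon\le1$ such that $\xi*\gamma_1\prec_{s,\varepsilon}\eta$. Choose $c>0$ with $c\le\eta(\mathbb B_n)/2$ and $cC_n\le\varepsilon/2$. Put $w=1-c\,\pi(\mathbb R^d)\in[\frac12,1]$, and define the probability measures
$$\eta''=\frac{\eta-c\pi}w,\qquad m''=\frac{(1-c)\,\delta_0\otimes\xi+c\,m'}w .$$
The laws $\eta''$ and $\bar m''$ have the same mean, by the martingale property in Step 1. By (6.5), $\bar m''\prec_{s,\varepsilon/2}\eta''$. Take the kernel given by Proposition 5.1 for this pair.

Define $\mathbb P_n$ as follows. With probability $1-c$, use this kernel from $(0,X_0)$. With probability $c$, run the process of Step 1 and, if it stops before time $1$, continue with the kernel. This is a martingale with terminal law $c\pi+w\eta''=\eta$.

*Step 3: density and entropy.* The process of Step 1 stops at a stopping time of the canonical filtration. Up to that time, its likelihood is the product of

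- a bounded positive factor;
- a factor $1/(|\mathbb B_{2n}|\,\lambda g(\Delta X))$ for each added jump;
- if the pinning move is reached, the average of $D^{\rm miss}$ over $Y$ on a miss, and $D^{\rm hit}\eta(X_1)/\eta(\mathbb B_n)$ on a hit.

This likelihood is positive a.e. on $\Omega_n$. By the strong Markov property of the reference, $\mathbb P_n\ll\mathbb P^0_\xi$, with a density that is a.e. positive on $\Omega_n$. Any mixture of the $\mathbb P_n$ with strictly positive weights is therefore equivalent to $\mathbb P^0_\xi$. This proves (b).

Under the hypotheses of (c), the logarithm of this likelihood has an integrable positive part, by (6.1), Lemma 5.3(ii) and convexity of the entropy. Proposition 5.1(iii) gives a finite bound for the kernel, because $\eta''\le2\eta$ and $\int\ln\frac1{1-t}\,\mathrm dm''<\infty$. Thus $H(\mathbb P_n|\mathbb P^0_\xi)<\infty$. With weights that decrease fast enough, the mixture has finite entropy. By Csiszár's theorem, the entropy minimizer on $\mathcal M_1(\xi,\eta)$ then has all of the properties stated in (c). ∎

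## 7 Selection of the volatility

### 7.1 The critical volatility

In [7], the volatility is selected by matching the variance of the increments and then searching over a grid. The martingale constraint imposes a sharp upper bound.

Fix an invertible matrix $\sigma_0$ and take $\sigma=v\sigma_0$ with $v>0$. For a law $\mu$ with centered kernels $\kappa_i$, define
$$v_*=\sup\big\{v\ge0:\ \mathcal N(0,v^2\Delta t_i\,\sigma_0\sigma_0^\top)\le_{cx}\kappa_i(\mathbf x_i)\ \text{ for all $i$ and $\mu$-a.e. }\mathbf x_i\big\}.$$

**Corollary 7.1.** *Let Assumptions 1 and 2 hold, with centered kernels $\kappa_i$ and $\operatorname{Ent}(\mu)<\infty$. If $v<v_*$, then $V(\mu)$ is finite and has a unique minimizer. If $v>v_*$, then $\mathcal M(\mu)=\emptyset$.*

*Proof.* The second statement follows from Theorem 3.1(a). For the first, $\mu^0_{\mathcal T}$ is bounded below by a multiple of a Gaussian density, so $H(\mu|\mu^0_{\mathcal T})<\infty$. Choose $a\in(1,2]$ with $av<v_*$. For $f\in\mathcal C_0$ we have $f(az)\ge af(z)$, and hence $\kappa_i(f)\ge a\,\gamma_{\Delta t_i}(f)$. Theorem 3.1(c) applies with $\varepsilon_i=a-1$ and $s_i=\min(\Delta t_i,1)$. ∎

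The threshold does not depend on $\lambda^0$ or $\nu^0$. When $d=1$ and $\sigma_0=1$, it is the essential infimum of the conditional Bachelier implied volatility over strikes, dates and histories.

### 7.2 The criterion in terms of call prices

Let $d=1$, and let $\xi,\eta$ have the same mean. The excess of the call price over its Brownian value at strike $k$ is
$$c(k)=\int(x-k)^+\,(\eta-\xi*\gamma_\Delta)(\mathrm dx).$$

**Corollary 7.2.** *Suppose that $\eta$ has a density and $c\not\equiv0$. Then $\mathcal M_\Delta(\xi,\eta)\ne\emptyset$ if and only if*
$$c>0\ \text{ everywhere}\qquad\text{and}\qquad\liminf_{|k|\to\infty}\frac{\ln c(k)}{k^2}>-\infty .$$
*This set contains an equivalent law if and only if, in addition, the density is a.e. positive and the lower limit is at least $-1/(2\sigma^2\Delta)$.*

*Proof.* Up to an affine function, each $f\in\mathcal C$ is a positive mixture of the functions $(x-k)^+-(-k)^+$. So $\xi*\gamma_\Delta\prec_{s,\varepsilon}\eta$ means that $c\ge\varepsilon\psi_s$, where $\psi_s(k)=\mathbb E(\sigma W_s-k)^+-(-k)^+$. Both $c$ and $\psi_s$ are continuous, $\psi_s$ is positive, and $\ln\psi_s(k)\sim-k^2/(2\sigma^2s)$ as $|k|\to\infty$. Now apply Proposition 3.3. ∎

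In the two remarks below, $d=1$, $\sigma=1$ and all periods have length $1$.

**Remark 7.1 (strict convex order is not enough).** Take $c(k)=\delta e^{-k^4}$ and $\eta=\varphi_1+c''$. For small $\delta>0$, this is a smooth centered density between $\frac12\varphi_1$ and $\frac32\varphi_1$, and its excess call price is $c$. Every call is strictly more expensive than in the Brownian model, and the unconstrained bridge of [7] has finite entropy. Nevertheless $\mathcal M_1(\delta_0,\eta)=\emptyset$, by Corollary 7.2.

**Remark 7.2 (the condition $R<\infty$ cannot be dropped).** For $s\in(0,\frac12]$, let $\eta^s=\varphi_1+c_s''$, where
$$c_s(k)=\delta\big(e^{-k^4}+s^2e^{-k^2/(2s)}\big).$$
For small fixed $\delta$, all of these densities lie between $\frac12\varphi_1$ and $\frac32\varphi_1$, and the pairs $(\delta_0,\eta^s)$ are admissible.

Let $s$ be small and $\mathbb P\in\mathcal M_1(\delta_0,\eta^s)$. The relation $\gamma_1\prec_{3s/2}\eta^s$ fails, so by Lemma 4.1 there is no jump up to time $1-2s$. Thus $X_{1-2s}\sim\gamma_{1-2s}$. As $s\to0$, this law and $\eta^s$ have different weak limits. Hence there is $b>0$, independent of $s$, such that
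$$\mathbb P\big(|X_1-X_{1-2s}|>b\big)\ge b .$$
This event has reference probability $O(s)$, so $H(\mathbb P|\mathbb P^0_{\delta_0})\ge b\ln(1/s)-C$.

Now take $N=2$, $\kappa_0=\gamma_1$ and $\kappa_1(x)=\eta^{s(x)}$, where $\int\ln\frac1{s(x)}\,\gamma_1(\mathrm dx)=\infty$. Then $\mu$ has finite variance and entropy and $\mathcal M(\mu)\neq\emptyset$, but the chain rule gives $V(\mu)=\infty$.

## 8 Conclusion

Under the martingale constraint, a Brownian reference can reproduce only its own law. Adding finite-activity jumps with a positive density makes a transition attainable exactly when it is Brownian, or has a density and a Gaussian margin over the Brownian transition. The attainable laws depend on the volatility of the reference and not on its jump parameters. Under the moment, entropy and integrability assumptions of Section 3, they are also attained with finite relative entropy, so the martingale Schrödinger bridge exists and is unique.

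Several questions remain open. Our generator relies on Strassen kernels and need not minimize the entropy, and we have not identified the drift and intensity of the minimizer. For joint laws, we have not found the weakest integrability condition that gives finite entropy. Exponential models and references with infinite jump activity are not covered.
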